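# Limit Sets of Regularized Sums of Monotone Operators

Claude

*Autonomous unpublished manuscript*

Attouch, Baillon and Théra proved that the sums of the Yosida approximations of two maximal monotone operators $A,B$ on a Hilbert space converge to $\overline{A+B}$, provided this closure is maximal. We determine which limits of regularized sums occur without that assumption. We fix convex representatives of $A$ and $B$ whose partial inf-convolution $\psi$ is proper, and consider approximations whose Fitzpatrick functions are asymptotically dominated by these representatives. In infinite dimension, the maximal monotone limits of the sums are exactly the maximal monotone operators whose Fitzpatrick function lies below $\psi$, and we compute the optimal asymptotic radius of the resolvents. Nets are needed in general. Sequences suffice in separable spaces under a codimension condition. For linear operators on a separable space, represented by their Fitzpatrick functions, every linear limit is already reached by Yosida approximations taken in varying scalar products.

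*Keywords:* maximal monotone operator, variational sum, Yosida approximation, graph-convergence, Fitzpatrick function, partial inf-convolution.

*Mathematics Subject Classification:* 47H05, 47A06, 47N10.

## 1. The limit set, an introduction

We first describe the problem and the results. Precise definitions follow in Sections 2 to 4. Throughout, $H$ is a real Hilbert space and operators are identified with their graphs. We write $D(A)$ for the domain of $A$, $J^A:=(I+A)^{-1}$ for its resolvent and $A_\lambda:=(A^{-1}+\lambda I)^{-1}$ for its Yosida approximation.

The pointwise sum of two maximal monotone operators can be very small. For $-d^2/dt^2$ and a sufficiently singular potential, its domain is $\{0\}$. Attouch, Baillon and Théra [1] therefore introduced the *variational sum*, the lower limit of the graphs of $A_\lambda+B_\mu$ as $\lambda,\mu\to0$. Their main theorem [1; Theorem 6.1] states that $A_\lambda+B_\mu$ graph-converges to $\overline{A+B}$ if the latter is maximal monotone. They also identify the limit for two subdifferentials, and show by an example that other Lipschitz approximations may lead elsewhere. This raises the following question:

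*When no maximality is assumed of the sum, which operators are limits of regularized sums?*

The approximations have to be tied to $A$ and $B$ by more than graph-convergence if Theorem 6.1 of [1] is to survive. We use the Fitzpatrick function
$$\varphi_A(p,q):=\sup_{(x,a)\in A}\{\langle p,a\rangle+\langle x,q\rangle-\langle x,a\rangle\}.$$
Fix convex representatives $h$ of $A$ and $k$ of $B$, for instance $\varphi_A$ and $\varphi_B$. A *scheme* is, roughly, a net $(A_\nu,B_\nu)$ whose Fitzpatrick functions are asymptotically dominated by $h$ and $k$. The Yosida approximations always form a scheme. Set
$$\psi(p,q):=\inf_{q_1+q_2=q}\{h(p,q_1)+k(p,q_2)\}. \tag{1.1}$$
We assume $\psi\not\equiv+\infty$, which holds if $D(A)\cap D(B)\ne\emptyset$. Define
$$\mathcal M:=\{T\text{ maximal monotone}\mid \varphi_T\le\psi\},$$
$$\gamma(y):=\inf_{p,q}\Big\{\psi(p,q)-\langle p,q\rangle+\tfrac14\|y-p-q\|^2\Big\}.$$
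Our results are the following.

- If $\dim H=\infty$, the maximal monotone limits of $A_\nu+B_\nu$, over all schemes, are *exactly* the elements of $\mathcal M$. Sequences suffice if $H$ is separable and the domains of $h,k$ project into a subspace of infinite codimension (Theorem 6.1). The dimension and codimension conditions cannot be dropped (Section 8).
- For every scheme, $J^{A_\nu+B_\nu}y$ approaches a fixed ball of radius $\sqrt{\gamma(y)}$. If $\dim H=\infty$, no smaller ball will do (Theorems 4.2 and 6.2). Theorems 6.1 and 7.2 of [1] are cases of radius zero (Section 5).
- Let $H$ be separable, $A,B$ linear, $h=\varphi_A$ and $k=\varphi_B$. The linear elements of $\mathcal M$ are exactly the maximal monotone limits of $A+(B^{-1}+\Lambda_n)^{-1}$, where the $\Lambda_n$ are self-adjoint, positive definite and tend to $0$ in norm (Theorem 7.2). For skew-adjoint $A,B$, every linear maximal monotone extension of $A+B$ arises in this way.

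We make no claim about the convergence of the particular family $A_\lambda+B_\mu$ when $\gamma\not\equiv0$.

Let us situate these results. Revalski and Théra [15] carried the variational sum to reflexive spaces and compared it with their extended sum. García [7] proved that it contains the extended sum, and García and Lassonde [8] that it is representable. Penot [13] introduced related sums based on fuzzy limits. Sums of arbitrary graph-convergent approximations were treated, under qualification conditions, by Pennanen, Rockafellar and Théra [12] and by Penot and Zălinescu [14]. These works single out one generalized sum or give conditions for one limit. Our upper estimate follows the method of [1; Theorem 6.1], [8; Lemma 3.1] and [9], and the operation (1.1) is that of Simons and Zălinescu [16]. The main contribution here is the converse: the constructions of Sections 6 and 7, which realize the operators that the estimate allows.

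## 2. Representative functions, resolvents, extensions

We use the basic theory of maximal monotone operators as in [2]. For $z=(p,q)$ and $w=(x,a)$ in $H\times H$, put
$$c(z):=\langle p,q\rangle,\qquad [z,w]:=\langle p,a\rangle+\langle x,q\rangle,$$
$$\ell_w(z):=[z,w]-c(w)=c(z)-c(z-w).$$
The letters $p,q$ always denote the components of $z$. For $S\subset H\times H$ we have $\varphi_S=\sup_{w\in S}\ell_w$, and $\delta_S$ denotes the indicator function of $S$. The conjugate of a function $\chi$ is $\chi^\#(w):=\sup_z\{[z,w]-\chi(z)\}$, so that
$$\ell_w\le\chi\iff\chi^\#(w)\le c(w). \tag{2.2}$$
Given $y\in H$, set $\zeta_y(z):=\frac12(y+p-q)$. Completing the square gives
$$\ell_{(u,y-u)}(z)=\|u-\zeta_y(z)\|^2+\langle p,q\rangle-\tfrac14\|y-p-q\|^2. \tag{2.3}$$

**Definition 2.1.** A *representative* of a maximal monotone operator $A$ is a convex lower semicontinuous function $h:H\times H\to\mathbb R\cup\{+\infty\}$ with $h\ge c$ everywhere and $h=c$ on $A$.

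By [6] and [3], $\varphi_A$ is the smallest representative of $A$. The largest is the closed convex hull $\sigma_A$ of $c+\delta_A$, and $\sigma_A=\varphi_A^\#$. The conjugate of a representative of $A$ is again a representative of $A$.

The next lemma is a Hilbert space form of the duality argument of [4] and [16].

**Lemma 2.2.** *Let $\chi\ge c$ be convex and not identically $+\infty$. Fix $y\in H$ and set*
$$R(z):=\chi(z)-\langle p,q\rangle+\tfrac14\|y-p-q\|^2,\qquad \gamma:=\inf R\in[0,\infty).$$
*There is $m\in H$ such that $\zeta_y(z_j)\to m$ whenever $R(z_j)\to\gamma$. Moreover, for every $u\in H$,*
$$\chi^\#(u,y-u)-\langle u,y-u\rangle=\sup_z\{\|u-\zeta_y(z)\|^2-R(z)\}\ge\|u-m\|^2-\gamma, \tag{2.4}$$
*with equality at $u=m$.*

*Proof.* The identity in (2.4) follows from (2.3). Taking $u=0$ in (2.3) shows that $R(z)-\|\zeta_y(z)\|^2=\chi(z)-\langle p,y\rangle$, a convex function. Hence, for $0<t<1$,
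$$\gamma\le tR(z)+(1-t)R(z')-t(1-t)\|\zeta_y(z)-\zeta_y(z')\|^2.$$
With $t=1/2$, this shows that $\zeta_y(z_j)$ converges along every minimizing sequence, to a common limit $m$. The inequality in (2.4) follows. Now let $z'$ run through a minimizing sequence, divide by $t$ and let $t\to0$. We obtain $\|m-\zeta_y(z)\|^2\le R(z)-\gamma$ for all $z$, which gives equality at $m$. □

We also need a variant of a theorem of Martínez-Legaz and Svaiter [10].

**Lemma 2.3.** *Let $\chi$ be as in Lemma 2.2 and let $S$ be a monotone set, possibly empty, with $\varphi_S\le\chi$. Then $S$ has a maximal monotone extension $T$ with $\varphi_T\le\chi$.*

*Proof.* By Zorn's lemma, some $T\supset S$ is maximal among the monotone sets satisfying $\varphi_T\le\chi$. Take $w_0\in\operatorname{dom}\chi$, $w_1,\dots,w_N\in T$ and convex coefficients $t_0,\dots,t_N$. For $i,j\ge1$ we have $c(w_i-w_j)\ge0$ and $c(w_0-w_i)\ge c(w_0)-\chi(w_0)$. Therefore
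$$c\Big(\sum_i t_iw_i\Big)=\sum_i t_ic(w_i)-\sum_{i<j}t_it_j\,c(w_i-w_j)\le t_0\chi(w_0)+\sum_{i\ge1}t_ic(w_i).$$
So the convex hull $\chi_1$ of $\min(\chi,c+\delta_T)$ satisfies $\chi_1\ge c$.

Given $y$, Lemma 2.2 and (2.2) provide $w=(m,y-m)$ with $\ell_w\le\chi_1$. Thus $\ell_w\le\chi$, and $c(z-w)\ge0$ for all $z\in T$. By the choice of $T$, $w\in T$. Hence $I+T$ is onto, and $T$ is maximal monotone by Minty's theorem. □

## 3. Consistent approximations and the Yosida approximation

A net $(T_\nu)$ of maximal monotone operators is said to *converge* to a maximal monotone operator $T$ if $J^{T_\nu}y\to J^Ty$ for all $y$. This is equivalent to graph-convergence. Since resolvents are nonexpansive, it suffices to check a dense set of $y$.

**Definition 3.1.** Let $h$ be a representative of $A$. A net $(A_\nu)$ of maximal monotone operators is *$h$-consistent* if for every $(p,q)$ there are $q_\nu\to q$ such that
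$$\limsup_\nu\varphi_{A_\nu}(p,q_\nu)\le h(p,q).$$

In contrast with the epi-convergence used in [9], the point $p$ may not move. An $h$-consistent net converges to $A$: for $(p,q)\in A$, apply (2.3) with $y=p+q$, $u=J^{A_\nu}y$ and $z=(p,q_\nu)$.

Call *metric* a bounded self-adjoint operator $\Lambda$ with $\Lambda\ge\lambda I$ for some $\lambda>0$. The operator $A_\Lambda:=(A^{-1}+\Lambda)^{-1}$ is everywhere defined, monotone and Lipschitz. If $A$ is viewed as a map into the dual space, $A_\Lambda$ is its Yosida approximation of index $1$ for the scalar product $\langle\Lambda^{-1}\cdot,\cdot\rangle$.

**Proposition 3.2.**

(i) *For every metric $\Lambda$,*
$$\varphi_{A_\Lambda}(p,q)\le\varphi_A(p,q)+\tfrac14\langle\Lambda q,q\rangle. \tag{3.5}$$
*So if $\|\Lambda_\nu\|\to0$, then $(A_{\Lambda_\nu})$ is $h$-consistent for every representative $h$ of $A$.*

(ii) *Suppose that $A$ is linear and that for each $(p,q)\in A$ there are $q_\nu\in A_\nu p$ with $q_\nu\to q$. Then $(A_\nu)$ is $\sigma_A$-consistent.*

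(iii) *Suppose that a sequence of closed proper convex functions $f_n$ converges to such a function $f$ in the sense of Mosco, and pointwise on $\operatorname{dom}f$. Then $(\partial f_n)$ is $h$-consistent for $h(p,q)=f(p)+f^*(q)$.*

*Proof.* (i) The points of $A_\Lambda$ are $w=(x+\Lambda a,a)$ with $(x,a)\in A$. We have $\ell_w(z)=\ell_{(x,a)}(z)+\langle\Lambda a,q-a\rangle$, and the last term is at most $\frac14\langle\Lambda q,q\rangle$.

(ii) Here $\sigma_A=c+\delta_A$, and $\varphi_{A_\nu}(p,q_\nu)=\langle p,q_\nu\rangle$.

(iii) The conjugates $f_n^*$ Mosco-converge to $f^*$ by [11]. So there are $q_n\to q$ with $f_n^*(q_n)\to f^*(q)$. Finally, $\varphi_{\partial f_n}(p,q_n)\le f_n(p)+f_n^*(q_n)$. □

The following lemma turns finite data into Lipschitz operators.

**Lemma 3.3.** *Let $\chi,\chi'\ge c$ be proper convex functions. Let $S=\{(x_i,a_i)\}$ and $S'=\{(x_i,b_i)\}$, $1\le i\le N$, be monotone sets with $\varphi_S\le\chi$ and $\varphi_{S'}\le\chi'$. For every $\varepsilon>0$ there are monotone Lipschitz maps $A',B':H\to H$ such that, for all $z$ and $i$,*
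$$\varphi_{A'}(z)\le\chi(z)+\varepsilon\|q\|^2,\qquad \varphi_{B'}(z)\le\chi'(z)+\varepsilon\|q\|^2,$$
$$\|J^{A'+B'}(x_i+a_i+b_i)-x_i\|\le\varepsilon.$$

*Proof.* Extend $S$ and $S'$ by Lemma 2.3, and let $A',B'$ be the Yosida approximations of index $\lambda$ of the extensions. For small $\lambda$, (3.5) gives the first two inequalities. At the point $(x_i,a_i)$, (3.5) reads
$$\langle u-x_i,A'u-a_i\rangle\ge-\tfrac\lambda4\|a_i\|^2\quad\text{for all }u\in H,$$
and similarly for $B'$. Adding these at $u=J^{A'+B'}(x_i+a_i+b_i)$ yields $\|u-x_i\|^2\le\frac\lambda4(\|a_i\|^2+\|b_i\|^2)$. □

## 4. The limit set of a pair of operators. Definition.

From now on, $A,B$ are maximal monotone with representatives $h,k$, and the function $\psi$ of (1.1) is not identically $+\infty$. It is convex, $\psi\ge c$ everywhere, and $\psi=c$ on $A+B$.

**Definition 4.1.** A *scheme* is a net $(A_\nu,B_\nu)$ such that $(A_\nu)$ is $h$-consistent, $(B_\nu)$ is $k$-consistent, and every $A_\nu+B_\nu$ is maximal monotone. It is a *Lipschitz scheme* if all $A_\nu,B_\nu$ are everywhere defined and Lipschitz. The *limit set* consists of the maximal monotone operators to which $A_\nu+B_\nu$ converges for some scheme.

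By Proposition 3.2, the family $(A_\lambda,B_\mu)$, with $\lambda,\mu\ge0$ and $\lambda+\mu>0$, is a scheme as $(\lambda,\mu)\to0$.

Let $\mathcal M$ and $\gamma(y)$ be as in Section 1, and let $m(y)$ be the point given by Lemma 2.2 for $\chi=\psi$. By Lemma 2.3, $\mathcal M\neq\emptyset$. Every $T\in\mathcal M$ extends $A+B$, since $\varphi_T\le c$ on $A+B$.

**Theorem 4.2.** *Let $(A_\nu,B_\nu)$ be a scheme, $y\in H$ and $u_\nu:=J^{A_\nu+B_\nu}y$. Then*
$$\limsup_\nu\|u_\nu-m(y)\|^2\le\gamma(y), \tag{4.6}$$
*and every weak cluster point of $(u_\nu)$ equals $J^Ty$ for some $T\in\mathcal M$. The limit set is contained in $\mathcal M$.*

*Proof.* Fix $z\in\operatorname{dom}\psi$ and a splitting $q=q_1+q_2$. Take $q_{1,\nu}\to q_1$ and $q_{2,\nu}\to q_2$ from Definition 3.1. Since $y-u_\nu\in A_\nu u_\nu+B_\nu u_\nu$,
$$\ell_{(u_\nu,y-u_\nu)}(p,q_{1,\nu}+q_{2,\nu})\le\varphi_{A_\nu}(p,q_{1,\nu})+\varphi_{B_\nu}(p,q_{2,\nu}).$$
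Use (2.3), pass to the upper limit and minimize over the splittings. With $R$ as in Lemma 2.2, we get
$$\limsup_\nu\|u_\nu-\zeta_y(z)\|^2\le R(z). \tag{4.7}$$
Letting $z$ run through a minimizing sequence of $R$ gives (4.6).

By (4.7), a weak cluster point $u$ satisfies $\|u-\zeta_y(z)\|^2\le R(z)$ for all $z$. This means $\ell_{(u,y-u)}\le\psi$, and Lemma 2.3 places $(u,y-u)$ in some $T\in\mathcal M$. If the sums converge to $T$, the inequality $\ell_w\le\psi$ thus holds for every $w\in T$, so $T\in\mathcal M$. □

## 5. The case $\gamma\equiv0$: a single limit

Recall that the *extended sum* [15] is $x\mapsto\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}$, where $A^\varepsilon x:=\{a\mid\varphi_A(x,a)\le\langle x,a\rangle+\varepsilon\}$.

**Theorem 5.1.** *If $\gamma\equiv0$, then $\mathcal M$ has the single element $T=\{w\mid\psi^\#(w)\le c(w)\}$, and the sums of every scheme converge to $T$. In particular, $T$ is the variational sum. This occurs in each of the following cases:*

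(i) *$\overline{A+B}$ is maximal monotone and $h,k$ are arbitrary. Then $T=\overline{A+B}$.*

(ii) *The closure of the extended sum is maximal monotone, $h=\varphi_A$ and $k=\varphi_B$.*

(iii) *$A=\partial f$ and $B=\partial g$, where $f,g$ are closed proper convex with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, $h(p,q)=f(p)+f^*(q)$ and $k(p,q)=g(p)+g^*(q)$. Then $T=\partial(f+g)$.*

*Proof.* If $\gamma\equiv0$, (2.4) shows that $\{\psi^\#\le c\}=\{(m(y),y-m(y))\mid y\in H\}$. By (2.2), each element of $\mathcal M$ therefore has resolvent $m$. Convergence follows from (4.6).

(i) We have $\gamma(y)\le\frac14\|y-p-q\|^2$ for $(p,q)\in A+B$, and the sums $p+q$ are dense by Minty's theorem. Since $T\supset A+B$, $T=\overline{A+B}$.

(ii) If $(p,q)$ belongs to the extended sum, there are $q_n\to q$ with $\psi(p,q_n)-\langle p,q_n\rangle\to0$. So $\gamma(y)\le\frac14\|y-p-q\|^2$ again, and these sums $p+q$ are dense.

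(iii) Computing the conjugate gives $\psi^\#(u,v)=(f+g)(u)+(f+g)^*(v)\ge\langle u,v\rangle$. The equality case of (2.4) then gives $\gamma\equiv0$. □

Cases (i) and (iii) extend Theorems 6.1 and 7.2 of [1] to all schemes. For the Yosida scheme, (ii) is known [15], [7].

## 6. The case $\dim H=\infty$: the limit set is $\mathcal M$

Let $Y$ be the linear span, without closure, of the points $p$ such that $h(p,q)$ or $k(p,q)$ is finite for some $q$.

**Theorem 6.1.** *Suppose that $\dim H=\infty$. Then the limit set equals $\mathcal M$, and each $T\in\mathcal M$ is the limit of the sums of a Lipschitz scheme.*

*If $H$ is separable and $Y$ has infinite algebraic codimension in $H$, this scheme can be taken to be a sequence satisfying, for all $z$,*
$$\varphi_{A_n}(z)\le h(z)+\varepsilon_n\big(1+\|z\|^2+h(z)\big),\qquad\varepsilon_n\to0, \tag{6.8}$$
*together with the same inequality for $B_n$ and $k$.*

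**Theorem 6.2.** *Let $y\in H$.*

(i) *In any dimension, for each $T\in\mathcal M$ there is a sequential Lipschitz scheme with $J^{A_n+B_n}y\to J^Ty$.*

(ii) *If $\dim H=\infty$, there is a sequential Lipschitz scheme such that*
$$\lim_n\|J^{A_n+B_n}y-x\|^2=\gamma(y)+\|m(y)-x\|^2\quad\text{for all }x\in H.$$
*Thus neither the centre nor the radius in (4.6) can be improved.*

Both proofs start by splitting a point allowed by $\psi$ into a point allowed by $h$ and a point allowed by $k$. Say that a sequence $(x_n,a_n,x_n',b_n)$ in $H^4$ is *adapted* to $(u,v)$ if $x_n\to u$, $x_n'\to u$ and $a_n+b_n\to v$. The vectors $a_n$ and $b_n$ may be unbounded.

**Lemma 6.3.**

(i) *Every sequence adapted to $(u,v)$ satisfies*
$$\liminf_n\{h^\#(x_n,a_n)+k^\#(x_n',b_n)\}\ge\psi^\#(u,v).$$
*For some adapted sequence, the expression in braces tends to $\psi^\#(u,v)$.*

(ii) *Let $\theta\ge0$ and $\psi^\#(u,v)+\theta^2\le\langle u,v\rangle$. There are $\bar x_n\to u$, $a_n+b_n\to v$ and $0\le\varepsilon_n\to0$ such that, for all $z$,*
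$$\begin{aligned}\ell_{(\bar x_n,a_n)}(z)&\le h(z)+\varepsilon_n(1+\|q\|),\\ \ell_{(\bar x_n,b_n)}(z)&\le k(z)-\theta^2+\varepsilon_n(1+\|q\|).\end{aligned} \tag{6.9}$$

*Proof.* (i) The function $\Theta(x,x',v):=\inf_{a+b=v}\{h^\#(x,a)+k^\#(x',b)\}$ is convex on $H^3$. Since $h^{\#\#}=h$ and $k^{\#\#}=k$, its Fenchel conjugate is
$$\Theta^*(q_1,q_2,p)=h(p,q_1)+k(p,q_2).$$
This function is proper, because $\psi\not\equiv+\infty$. Hence $\Theta^{**}$ is the lower semicontinuous hull of $\Theta$. It remains to note that $\Theta^{**}(u,u,v)=\psi^\#(u,v)$.

(ii) Take an adapted sequence attaining $\psi^\#(u,v)$, and set
$$s_n:=h^\#(x_n,a_n)-\langle u,a_n\rangle,\qquad s_n':=k^\#(x_n',b_n)-\langle u,b_n\rangle.$$
Then $s_n+s_n'\le-\theta^2+o(1)$. Since $h^\#,k^\#\ge c$,
$$-\|x_n-u\|\,\|a_n\|\le s_n\le-s_n'+o(1)\le\|x_n'-u\|\,\|b_n\|+o(1).$$
As $a_n+b_n$ is bounded, it follows that $\tau_n:=s_n/(1+\|a_n\|)\to0$.

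Put $d_n:=\tau_na_n/\|a_n\|$, with $d_n:=0$ if $a_n=0$, and $\bar x_n:=u+d_n$. Then $d_n\to0$ and
$$h^\#(x_n,a_n)-\langle\bar x_n,a_n\rangle=\tau_n,$$
$$k^\#(x_n',b_n)-\langle\bar x_n,b_n\rangle=s_n+s_n'-\tau_n-\langle d_n,a_n+b_n\rangle\le-\theta^2+o(1).$$
Fenchel's inequality gives $[z,(\bar x_n,a_n)]\le h(z)+h^\#(x_n,a_n)+\|\bar x_n-x_n\|\,\|q\|$, and likewise for $k$. This proves (6.9). □

For sequences we shall need directions which are almost orthogonal to both domains.

**Lemma 6.4.** *Suppose that $Y$ has infinite codimension. For each finite-dimensional subspace $F$ and each $\delta>0$, there is a unit vector $e\perp F$ such that*
$$|\langle p,e\rangle|\le\delta\big(1+\|z\|^2+\min\{h(z),k(z)\}\big)\quad\text{for all }z.$$

*Proof.* The function $N_h(z):=1+\|z\|^2+h(z)$ is convex, lower semicontinuous and at least $1+\frac12\|z\|^2$. Fix $z_0=(p_0,q_0)\in A$, and let $K_h$ be the projection of $\{N_h\le N_h(z_0)+1\}$ on the first factor. This set is convex and weakly compact. For $z\in\operatorname{dom}h$ and $t=1/N_h(z)$, it contains both $p_0$ and $(1-t)p_0+tp$. Hence
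$$|\langle p,e\rangle|\le2N_h(z)\sup_{x\in K_h}|\langle x,e\rangle|\quad\text{for all }e\in H.$$

Define $K_k$ in the same way, and let $K\subset Y$ be the convex hull of the four sets $\pm K_h,\pm K_k$. It is weakly compact. We need a unit vector $e\perp F$ with $\sup_K\langle\cdot,e\rangle\le\delta/2$. If there were none, the projection of $K$ on $F^\perp$ would contain a ball of $F^\perp$, by the separation theorem. Then $Y+F=H$, a contradiction. □

*Proof of Theorem 6.1.* By Theorem 4.2, it suffices to construct the schemes. Fix $T\in\mathcal M$.

a) *Splitting finitely many points.* Let $y_1,\dots,y_N\in H$ and $0<\varepsilon\le1$. Set $u_i:=J^Ty_i$ and $v_i:=y_i-u_i$. By (2.2), Lemma 6.3(ii) applies to each $(u_i,v_i)$ with $\theta=0$. It gives $x_i,a_i,b_i$ with
$$\|x_i-u_i\|\le\varepsilon,\qquad\|a_i+b_i-v_i\|\le\varepsilon,$$
$$\ell_{(x_i,a_i)}(z)\le h(z)+\varepsilon(1+\|q\|),\qquad \ell_{(x_i,b_i)}(z)\le k(z)+\varepsilon(1+\|q\|).$$
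Since $T$ is monotone, we can go far enough in the sequences to have also
$$\langle x_i-x_j,(a_i+b_i)-(a_j+b_j)\rangle\ge-2\varepsilon^2\quad\text{for all }i,j.$$

b) *Making both halves monotone.* The families $(x_i,a_i)$ and $(x_i,b_i)$ need not be monotone. We correct them by opposite terms, possibly very large, in new directions. Put
$$\mu_{ij}:=\frac1{2\varepsilon}\langle x_i-x_j,a_i-a_j\rangle,\qquad M:=1+\max_{i,j}|\mu_{ij}|.$$
Let $e_1,\dots,e_N$ be *any* orthonormal vectors orthogonal to all the $x_i,a_i,b_i$. With $r_i:=\sum_j\mu_{ij}e_j$, set
$$\tilde x_i:=x_i+\varepsilon e_i,\qquad\tilde a_i:=a_i+r_i,\qquad\tilde b_i:=b_i-r_i+\varepsilon e_i.$$
The matrix $(\mu_{ij})$ is symmetric with zero diagonal, so $\langle e_i-e_j,r_i-r_j\rangle=-2\mu_{ij}$. For $i\ne j$ we obtain
$$\langle\tilde x_i-\tilde x_j,\tilde a_i-\tilde a_j\rangle=0,$$
$$\langle\tilde x_i-\tilde x_j,\tilde b_i-\tilde b_j\rangle=\langle x_i-x_j,(a_i+b_i)-(a_j+b_j)\rangle+2\varepsilon^2\ge0.$$
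Thus $S:=\{(\tilde x_i,\tilde a_i)\}$ and $S':=\{(\tilde x_i,\tilde b_i)\}$ are monotone. Moreover $\langle\tilde x_i,\tilde a_i\rangle=\langle x_i,a_i\rangle$ and $\langle\tilde x_i,\tilde b_i\rangle\ge\langle x_i,b_i\rangle$. Hence $\varphi_S\le h+\rho$ and $\varphi_{S'}\le k+\rho$, where
$$\rho(z):=2\varepsilon(1+\|q\|)+M\sum_j|\langle p,e_j\rangle|$$
is convex and nonnegative.

Lemma 3.3 now gives monotone Lipschitz maps $A',B'$ with
$$\varphi_{A'}(z)\le h(z)+3\varepsilon(1+\|q\|^2)+M\sum_j|\langle p,e_j\rangle|, \tag{6.10}$$
and the same bound for $B'$ and $k$. Since $\|\tilde x_i+\tilde a_i+\tilde b_i-y_i\|\le4\varepsilon$ and $\|\tilde x_i-u_i\|\le2\varepsilon$, they also satisfy
$$\|J^{A'+B'}y_i-J^Ty_i\|\le7\varepsilon\qquad(1\le i\le N). \tag{6.11}$$

c) *Nets.* Direct the pairs $(P,\varepsilon)$, with $P\subset H$ finite and nonempty, by increasing $P$ and decreasing $\varepsilon$. Apply a) and b) to the points of $P$, choosing the $e_j$ orthogonal to $P$ as well. For fixed $z$, the last term of (6.10) vanishes once $p\in P$. We obtain a Lipschitz scheme, whose sums converge to $T$ by (6.11).

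d) *Sequences.* Under the additional hypotheses, let $(y_i)$ be dense in $H$. At stage $n$ take $N=n$ and $\varepsilon=1/n$. The constant $M$ is fixed before the $e_j$ are chosen. So we may choose them successively by Lemma 6.4, with $\delta=1/(Mn^2)$. Since $1+\|q\|^2\le2(1+\|z\|^2+h(z))$, inequality (6.10) gives (6.8) with $\varepsilon_n=7/n$, and likewise for $k$. Convergence follows from (6.11). □

*Proof of Theorem 6.2.* In case (i), take $u=J^Ty$ and $\theta=0$. In case (ii), take $u=m(y)$ and $\theta=\sqrt{\gamma(y)}$. By (2.2) and Lemma 2.2 respectively, Lemma 6.3(ii) applies with $v=y-u$.

In case (i) put $e_n=0$. In case (ii) choose an orthonormal sequence with $e_n\perp\bar x_n,a_n,b_n$. Consider
$$w_n:=(\bar x_n+\theta e_n,\ a_n),\qquad w_n':=(\bar x_n+\theta e_n,\ b_n-\theta e_n).$$
Then $c(w_n)=\langle\bar x_n,a_n\rangle$ and $c(w_n')=\langle\bar x_n,b_n\rangle-\theta^2$. By (6.9), $\ell_{w_n}\le h+\rho_n$ and $\ell_{w_n'}\le k+\rho_n$, where
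$$\rho_n(z):=\varepsilon_n(1+\|q\|)+\theta|\langle p,e_n\rangle|+\theta|\langle q,e_n\rangle|.$$
These functions are convex, nonnegative and tend to $0$ pointwise. Lemma 3.3, applied to $\{w_n\}$ and $\{w_n'\}$ with $\varepsilon=1/n$, therefore produces a Lipschitz scheme. Since $\bar x_n+a_n+b_n\to y$, it satisfies
$$J^{A_n+B_n}y-u-\theta e_n\to0.$$
Both assertions follow, because $e_n\to0$ weakly. □

## 7. The case of linear operators

In this section $H$ is separable and the graphs of $A$ and $B$ are linear subspaces. We begin with the largest representatives, which allow all pointwise convergent approximations by Proposition 3.2(ii).

**Proposition 7.1.** *For $h=\sigma_A$ and $k=\sigma_B$, the limit set consists of all maximal monotone extensions of $A+B$, linear or not. Each of them is reached by a sequential Lipschitz scheme.*

*Proof.* Here $\psi=c+\delta_{A+B}$, so $\mathcal M$ is the set of these extensions. Also $Y=D(A)+D(B)$ is the range of a bounded operator on the Hilbert space $A\times B$. If its codimension is infinite, Theorem 6.1 applies. Otherwise $Y$ is closed. The sum of two maximal monotone linear relations with $D(A)+D(B)$ closed is maximal [16], so Theorem 5.1(i) applies. □

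For the smallest representatives, all linear limits come from changes of scalar product alone. No uniform bound is imposed on $\|\Lambda_n\|\,\|\Lambda_n^{-1}\|$.

**Theorem 7.2.** *Let $h=\varphi_A$ and $k=\varphi_B$. For a maximal monotone operator $T$, the following are equivalent:*

(i) *there are metrics $\Lambda_n$ with $\|\Lambda_n\|\to0$ such that $A+B_{\Lambda_n}$ converges to $T$;*

(ii) *$T$ is linear and $\varphi_T\le\psi$.*

*Proof.* A pointwise limit of linear resolvents is linear. So (i) implies (ii), by Proposition 3.2 and Theorem 4.2.

Assume (ii). Fix $w_i=(u_i,v_i)\in T$ for $1\le i\le N$, and $\kappa>0$. By separability and a diagonal argument, it suffices to find metrics with $\|\Lambda_n\|\to0$ and
$$\limsup_n\|J^{A+B_{\Lambda_n}}(u_i+v_i)-u_i\|^2\le\kappa\qquad(1\le i\le N). \tag{7.12}$$

a) *A bilinear form.* For $\xi=(x,a,x',b)$ in $\mathcal G:=A\times B$, put
$$E(\xi):=\langle x,a\rangle+\langle x',b\rangle\ge0,\qquad|\xi|^2:=\|x\|^2+\|x'\|^2+\|a+b\|^2+E(\xi).$$
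This defines a Hilbertian seminorm on $\mathcal G$, to which continuity and boundedness refer below. Write $E(\cdot,\cdot)$ for the symmetric bilinear form of $E$, and define
$$G(\xi,\eta):=\langle x_\xi-x'_\xi,\ b_\eta\rangle,\qquad\omega(\xi,\eta):=G(\xi,\eta)-G(\eta,\xi).$$
We have
$$G(\xi,\xi)=\langle x,a+b\rangle-E(\xi), \tag{7.13}$$
so the symmetric part of $G$ is bounded. For fixed $\eta$, the functional $G(\cdot,\eta)$ is continuous. Hence $G$ and $\omega$ are separately continuous.

b) *The symmetric part.* Since $h^\#=c+\delta_A$ and $k^\#=c+\delta_B$, Lemma 6.3(i) says the following. For $w\in T$, the number $\psi^\#(w)\le c(w)$ is the least lower limit of $E$ along sequences in $\mathcal G$ adapted to $w$. Call an adapted sequence *optimal* if $E$ tends to this value along it.

We use two standard properties of such sequences (cf. [5]). First, an optimal sequence $(\xi^n)$ is Cauchy. Indeed, midpoints are still adapted, and
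$$E(\xi^n-\xi^l)=2E(\xi^n)+2E(\xi^l)-4E\big(\tfrac12(\xi^n+\xi^l)\big).$$
Second, $E(\xi^n,\eta^n)\to0$ for every bounded sequence $(\eta^n)$ adapted to $(0,0)$. This follows from $\liminf E(\xi^n+s\eta^n)\ge\lim E(\xi^n)$ on letting $s\to0^\pm$.

Choose an optimal sequence $(\xi_i^n)$ for each $w_i$. For $t\in\mathbb R^N$, put $\xi^n:=\sum t_i\xi_i^n$ and $w:=\sum t_iw_i\in T$. Let $(\hat\xi^n)$ be optimal for $w$. The second property, applied to each $(\xi_i^n)$, gives $E(\xi^n,\hat\xi^n-\xi^n)\to0$. Therefore
$$\lim E(\xi^n)\le\lim E(\hat\xi^n)=\psi^\#(w)\le c(w).$$
By (7.13), $\lim G(\xi^n,\xi^n)\ge0$. So the symmetric parts of the matrices $G^n:=\big(G(\xi_i^n,\xi_j^n)\big)_{i,j}$ converge to a positive semidefinite matrix $\Gamma$.

c) *The skew part.* We claim that the sequences can be modified, remaining adapted, so that $G^n\to\Gamma$.

Suppose first that $\omega$ is bounded. Then $G$ is bounded, so $G(\xi_i^n,\xi_j^l)$ has a limit as $n,l\to\infty$. For fixed $l$, it tends to $0$ as $n\to\infty$, because $(\xi_i^n)$ is adapted. Hence $G^n\to0=\Gamma$.

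Suppose now that $\omega$ is unbounded. It is then unbounded on the $\omega$-orthogonal complement of any finite set. Indeed, this complement is the common kernel of finitely many continuous functionals. It is thus the range of a projection $\Pi\xi=\xi-\sum_s L_s(\xi)\vartheta_s$, with finitely many continuous functionals $L_s$ and vectors $\vartheta_s$. By separate continuity, the form $\omega-\omega(\Pi\cdot,\Pi\cdot)$ is bounded, so $\omega(\Pi\cdot,\Pi\cdot)$ is not.

For fixed $n$, we can therefore treat the pairs $i<j$ one after another and choose $\eta_{ij},\eta_{ji}\in\mathcal G$ such that:

- both have seminorm at most $1/n$;
- both are $\omega$-orthogonal to $\xi_1^n,\dots,\xi_N^n$ and to the vectors chosen for earlier pairs;
- $\omega(\eta_{ij},\eta_{ji})=-\omega(\xi_i^n,\xi_j^n)$.

Replace $\xi_i^n$ by $\xi_i^n+\sum_{j\ne i}\eta_{ij}$. The new matrix $G^n$ is symmetric. The corrections tend to $0$ in the seminorm, so the sequences remain adapted and $G^n\to\Gamma$. The claim is proved.

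d) *The metrics.* Omitting the index $n$, write $\xi_i^n=(x_i,a_i,x_i',b_i)$ and $d_i:=x_i-x_i'$. Let $(\mathbf e_i)$ be the canonical basis of $\mathbb R^N$, and define $D_n:\mathbb R^N\to H$ by $D_n\mathbf e_i:=d_i$. Then $\|D_n\|\to0$ and
$$D_n^*b_i=G^n\mathbf e_i=\Gamma\mathbf e_i+r_i,\qquad r_i\to0.$$
Choose $\lambda_n>0$ with $\lambda_n(1+\max_i\|b_i\|^2)\to0$, and set
$$\Lambda_n:=D_n(\Gamma+\kappa I)^{-1}D_n^*+\lambda_nI.$$
These are metrics, and $\|\Lambda_n\|\to0$.

For $\beta\in H$, put $s:=(\Gamma+\kappa I)^{-1}D_n^*\beta-\mathbf e_i$. As soon as $\|r_i\|\le\kappa$,
$$\begin{aligned}\langle\Lambda_n\beta-d_i,\beta-b_i\rangle&=\langle s,(\Gamma+\kappa I)s+\kappa\mathbf e_i-r_i\rangle+\lambda_n\langle\beta,\beta-b_i\rangle\\&\ge\kappa\|s\|^2-2\kappa\|s\|-\tfrac14\lambda_n\|b_i\|^2\\&\ge-\kappa-\tfrac14\lambda_n\|b_i\|^2.\end{aligned} \tag{7.14}$$

Let $u:=J^{A+B_{\Lambda_n}}(x_i+a_i+b_i)$. There are $\alpha\in Au$ and $\beta\in B(u-\Lambda_n\beta)$ with $u+\alpha+\beta=x_i+a_i+b_i$. The monotonicity of $A$ and $B$ gives
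$$\langle u-x_i,\alpha-a_i\rangle\ge0,\qquad\langle u-x_i,\beta-b_i\rangle\ge\langle\Lambda_n\beta-d_i,\beta-b_i\rangle.$$
Adding and using (7.14), we get $\|u-x_i\|^2\le\kappa+o(1)$. Since $x_i\to u_i$ and $a_i+b_i\to v_i$, this proves (7.12). □

**Corollary 7.3.** *If $A$ and $B$ are skew-adjoint, the maximal monotone limits of $A+B_{\Lambda_n}$, over all sequences of metrics with $\|\Lambda_n\|\to0$, are exactly the linear maximal monotone extensions of $A+B$.*

*Proof.* Skew-adjointness gives $\varphi_A=\delta_A$ and $\varphi_B=\delta_B$. So $\psi=\delta_{A+B}=c+\delta_{A+B}$, and $\varphi_T\le\psi$ means $T\supset A+B$. □

## 8. The role of the dimension

The proof of Theorem 6.1 uses many spare directions. The following example shows that they are needed. In $H=\mathbb R^2\times\mathbb R$, let $A=\partial f$ and $B=\partial g$, where
$$f(x,t):=\tfrac12\|x\|^2+\delta_{\{0\}}(t),\qquad g(x,t):=\tfrac12\big((\|x\|-\sqrt t)^+\big)^2\quad(t\ge0),$$
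and $g=+\infty$ for $t<0$. Take $h=\sigma_A=c+\delta_A$ and $k=\sigma_B$. Let $T$ be the normal cone operator of the plane $\{t=0\}$.

*The operator $T$ belongs to $\mathcal M$.* Let $w=((x,t),(b,s))\in B$ and $\theta:=(\|x\|-\sqrt t)^+$. If $t=0$, then $x=b=0$ and $s\le0$. In all cases,
$$\|b\|=\theta=-2s\sqrt t,\qquad s\le0,\qquad c(w)\ge\theta^2.$$
Let $\varepsilon>0$. If $2\sqrt t\le\varepsilon$, then $\theta\le-\varepsilon s$. Otherwise $\theta\le\varepsilon\theta^2+1/(4\varepsilon)\le\varepsilon c(w)+t/\varepsilon^3$. Since $\|x\|\le\theta+\varepsilon+t/\varepsilon$, there is a constant $C_\varepsilon$ with
$$\|x\|+\|b\|\le2\varepsilon\big(c(w)-s\big)+\varepsilon+C_\varepsilon t\quad\text{on }B.$$
Passing to the closed convex hull, this inequality holds everywhere with $\sigma_B$ in place of $c$. Letting $\varepsilon\to0$, we see that $t=0$ and $\sigma_B(w)<\infty$ force $x=b=0$. Hence $\operatorname{dom}\psi\subset\{0\}\times(\{0\}\times\mathbb R)\subset T$, and so $\varphi_T\le\psi$.

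*The operator $T$ is not in the limit set.* Suppose that the sums of a scheme converge to $T$. Let $u_0=0$, and let $u_1,u_2$ be an orthonormal basis of $\mathbb R^2$. Omitting the index $\nu$, there are
$$X_i=(x_i,t_i)\to(u_i,0),\qquad\alpha_i=(a_i,s_i)\in A_\nu X_i,\qquad\beta_i\in B_\nu X_i,$$
with $\alpha_i+\beta_i\to0$.

Consistency of $(B_\nu)$ at the origin gives $\limsup\langle X_i,\alpha_i\rangle\le0$. Consistency of $(A_\nu)$ at $((p,0),(p,0))$ then gives $\limsup\langle p,a_i+x_i\rangle\le\|p\|^2$ for all $p\in\mathbb R^2$. By scaling $p$, we conclude that $a_i\to-u_i$.

The numbers $\langle X_i-X_j,\alpha_i-\alpha_j\rangle$ and $\langle X_i-X_j,\beta_i-\beta_j\rangle$ are nonnegative and their sum tends to $0$. Hence the first tends to $0$, that is,
$$(t_i-t_j)(s_i-s_j)\to\|u_i-u_j\|^2.$$
So the $2\times2$ matrices $\big((t_i-t_0)(s_j-s_0)\big)_{i,j=1,2}$ have symmetric parts tending to the identity. They are then eventually invertible, although their rank is at most one. This is a contradiction.

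Now add a factor $\ell^2$ to $H$, on which $f$ and $g$ do not depend. The normal cone operator of $\{t=0\}$ still belongs to $\mathcal M$, so it is reached by a net. It is not reached by a sequence. Indeed, testing consistency along the new factor shows that the $\ell^2$-components of the $\alpha_i$ tend weakly to $0$, so for a sequence they are bounded. Those of the $X_i$ tend strongly to $0$, and the same contradiction results. Thus the codimension condition in Theorem 6.1 cannot be omitted either.

## 9. An example: singular potentials

As in [1; Section 1], let $V\ge0$ belong to $L^1(\mathbb R)$ and be square integrable on no interval. A continuous function $u$ with $Vu\in L^2(\mathbb R)$ vanishes identically. So $A+B=\{(0,0)\}$ for each of the three pairs below, all taken with their natural domains in $L^2(\mathbb R)$. We use $h=\varphi_A$ and $k=\varphi_B$.

1) Let $Au=-u''$ and $Bu=Vu$. These are subdifferentials, and $\varphi_A,\varphi_B$ lie below the representatives of Theorem 5.1(iii). Hence $\gamma\equiv0$, and the sums of every scheme converge to the form sum.

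2) Let $Au=u'$ and $Bu=Vu$. Since $A$ is skew-adjoint, $A^\varepsilon=A$, and the extended sum also reduces to $\{(0,0)\}$. Nevertheless $\gamma\equiv0$.

To see this, let $V_n:=\min(V,n)$, and let $p\in H^1(\mathbb R)$ solve $p+p'+V_np=y$. Multiplying by $p$ and integrating over $(-\infty,t)$ gives $p(t)^2\le\frac12\|y\|^2$. We bound $\varphi_B(p,q)$ by $\frac12\int Vp^2+\frac12\int q^2/V$, with $0/0=0$, and obtain
$$\gamma(y)\le\varphi_B(p,V_np)-\langle p,V_np\rangle\le\frac12\int\frac{(V-V_n)^2}{V}\,p^2\le\frac14\|y\|^2\,\|V-V_n\|_{L^1}\longrightarrow0.$$
So the sums of all schemes have the same maximal monotone limit.

3) Let $Au=-iu''$ and $Bu=iVu$ in complex $L^2(\mathbb R)$, regarded as a real Hilbert space. These are the two parts of the time-dependent Schrödinger equation. Both are skew-adjoint, and Corollary 7.3 gives the opposite behaviour.

**Theorem 9.1.** *For the pair in 3), every real-linear maximal monotone operator on $L^2(\mathbb R;\mathbb C)$ is the graph-limit of $A+(B^{-1}+\Lambda_n)^{-1}$ for some sequence of real-linear metrics with $\|\Lambda_n\|\to0$.*
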